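# Hardness of Sparse Equilibria in Markov Games: A Short Proof with a Hidden Kibitzer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the lower bounds of Foster, Golowich and Kakade for independent learning in general-sum Markov games. They proved that:

1. Computing a no-regret sequence of product policies in a three-player game is PPAD-hard under randomized reductions. If the policies must be Markov, two players and a deterministic reduction suffice.
2. When the game is unknown, finding such a sequence takes a number of queries exponential in the number of players.

We give a short proof of these results, with somewhat better parameters. As in the original reduction, an extra player, the kibitzer, is paid for finding profitable deviations in a normal-form game. We arrange that nobody sees the kibitzer's moves until the outcome is settled. Every sparse coarse correlated equilibrium must then play approximate Nash equilibria along its own path, and the reduction only has to sample that path. The analysis rests on the regret bound for Hedge and uses no density estimation.

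## 1 Introduction

In multi-agent reinforcement learning, several agents act in a shared, changing environment, each for its own reward. The usual model is the *Markov game* [Sha53]. A basic goal is to reach an equilibrium while each agent learns on its own.

### 1.1 Decentralized learning

Suppose the agents randomize independently for $T$ episodes and each has small regret. Their average play is then a coarse correlated equilibrium (CCE) that is *sparse*: it is a mixture of $T$ product policies. Positive results for Markov games use shared randomness [JLWY21] or restrict deviations to Markov policies [ELS+22]. Foster, Golowich and Kakade [FGK23] explained why, by reducing Nash equilibrium computation in normal-form games to the computation of sparse CCE.

**Existing proofs.** The reduction of [FGK23] repeats a normal-form game and adds the kibitzer of Borgs et al. [BCI+08]. A deviating player estimates the others' mixed actions with Vovk's aggregating algorithm [Vov90] and best responds to the estimate. The Nash equilibrium is found in the play that follows the kibitzer's deviation, so the reduction must implement that deviation.

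The lower bounds for extensive-form games [AKSZ24, PR24] also use the kibitzer and Vovk's algorithm. A recent lower bound for normal-form games, at subpolynomial sparsity, uses the kibitzer with a change of measure and the chain rule for relative entropy [CDF+26]. In these three works the game is large enough that a reduction can afford to inspect every history, which is not the case here. We ask:

*Can a Nash equilibrium be read directly from the play of a sparse CCE?*

### 1.2 Our contributions

We construct a game in which it can, and recover all three lower bounds of [FGK23].

**Computational hardness.**

**Theorem 1.1** (Informal version of Corollary 3.3). *If $\mathsf{PPAD}\ne\mathsf P$, no polynomial-time algorithm finds a no-regret sequence of product Markov policies in two-player Markov games.*

**Theorem 1.2** (Informal version of Corollary 4.3). *If $\mathsf{PPAD}\not\subseteq\mathsf{RP}$, no polynomial-time algorithm finds a no-regret sequence of general product policies in three-player Markov games.*

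**Statistical hardness.**

**Theorem 1.3** (Informal version of Theorem 5.1). *Finding a no-regret sequence of $2^{O(m)}$ product policies in an unknown $m$-player Markov game takes $2^{\Omega(m)}$ queries.*

**Proof techniques.** Two changes shorten the proof.

- *The kibitzer is hidden.* Only one randomly chosen round is scored, and the kibitzer's actions leave no trace before then. Its deviation therefore cannot change how the others play, and the reduction need not simulate it.
- *Deviators do not estimate distributions.* Each of the $T$ components suggests a best response, and the deviator runs Hedge on these suggestions. The regret bound is already the payoff inequality we need.

We keep from [BCI+08, FGK23] the kibitzer's zero-sum transfers and the plan of comparing one deviation per player. Signalling actions through tiny rewards is from [FGK23]. Hedge is due to [LW94, Vov90, FS97], and random termination goes back to [Sha53]. The idea that an opponent with few possible strategies can be learned and exploited appears in work on repeated games with limited randomness [NO00, BF11, HNU15].

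### 1.3 Organization

Section 2 gives the model. Sections 3–5 state the results, and Section 6 compares the proofs. Appendix A states the outside results we use. Appendices B and C contain the complete proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Delta(X)$ for the set of distributions on $X$. Logarithms are natural unless marked. A function evaluated at distributions denotes its expectation under independent draws from them. The symbol $\mathbb E_t$ denotes the average over $t\in[T]$.

## 2 Preliminaries

The model is that of [FGK23].

### 2.1 Markov games

A Markov game $\mathcal G$ has a finite state set $\mathcal S$, an initial state distribution, a horizon $H$, and a finite action set $\mathcal A_i$ for each player $i$. At each step $h\in[H]$ the players act simultaneously. The step, state and action profile determine a reward in $[-1/H,1/H]$ for each player and the distribution of the next state.

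The size $|\mathcal G|$ is the maximum of $|\mathcal S|$, $H$, the numbers $|\mathcal A_i|$, and the bit length of any one reward or transition probability. A multiple of $2^{-\ell}$ in $[-1,1]$ takes at most $\ell+2$ bits.

### 2.2 Policies and value functions

A player's *history* consists of the past states and that player's own past actions and rewards. A *general policy* $\sigma_i$ maps the history and current state to an element of $\Delta(\mathcal A_i)$. It is *Markov* if it depends only on the step and current state. Under a *product policy* $\sigma=(\sigma_i)_i$ the players randomize independently. The value $V_i(\sigma)$ is player $i$'s expected total reward.

### 2.3 Normal-form games

An $m$-player $k$-action game $G$ has payoffs $M_1,\dots,M_m:[k]^m\to[0,1]$. For a *challenge* $c=(j,b)\in[m]\times[k]$ and a profile $\mathbf a\in[k]^m$, let
$$D(c,\mathbf a)=M_j(b,\mathbf a_{-j})-M_j(\mathbf a)\in[-1,1].$$
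For a product distribution $x$ on $[k]^m$, let
$$\operatorname{gap}_j(x)=\max_b D((j,b),x)\ge0,\qquad \operatorname{gap}(x)=\max_j\operatorname{gap}_j(x)=\max_cD(c,x).$$
The $(k,\epsilon)$-Nash problem asks for an $x$ with $\operatorname{gap}(x)\le\epsilon$. As in [FGK23], input payoffs are multiples of $2^{-\max\{k,m\}}$. A game can be padded with copies of an action, since merging the copies preserves gaps.

### 2.4 Equilibria and regret

The uniform mixture of product policies $\sigma^1,\dots,\sigma^T$ is an *$\epsilon$-CCE* if
$$\mathbb E_t\big[V_i(\pi,\sigma^t_{-i})-V_i(\sigma^t)\big]\le\epsilon\quad\text{for every player $i$ and general policy $\pi$ of $i$.}\tag{1}$$
Equivalently, each player has regret at most $\epsilon T$ on the sequence.

## 3 Lower bound for Markovian algorithms

We begin with Markov policies, for which no kibitzer is needed.

### 3.1 The SparseMarkovCCE problem

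**Definition 3.1.** The $(T,\epsilon)$-SparseMarkovCCE problem asks for $T$ product Markov policies, written as tables, that satisfy (1).

### 3.2 Main result

**Theorem 3.2.** *Let $n\ge4$ and $T\le\exp(\epsilon^2n/4)$. Suppose $(T,\epsilon)$-SparseMarkovCCE can be solved in time $U$ for two-player games with $|\mathcal G|\le n$. Then two-player $(\lfloor n/2\rfloor,4\epsilon)$-Nash can be solved in time $(nTU)^{O(1)}$.*

This implies [FGK23, Theorem 3.2], which has $\lfloor\sqrt n\rfloor$ actions and assumes $T<\exp(\epsilon^2\sqrt n/32)$.

**Corollary 3.3.** *Fix $C>2$. A polynomial-time algorithm for two-player $(|\mathcal G|^C,|\mathcal G|^{-1/C})$-SparseMarkovCCE implies $\mathsf{PPAD}=\mathsf P$.*

**Proof overview.** Repeat $G$ for $H$ steps. By running Hedge on the best responses to the $T$ components, a player earns nearly as much as if it knew the component. A Markov opponent cannot react, so (1) bounds the average gap of the $TH$ mixed profiles in the output. See Appendix B.

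## 4 Lower bound for non-Markov algorithms

### 4.1 The SparseCCE problem

**Definition 4.1.** A product policy is *$N$-computable* if, for each player and step, a circuit of size $N$ maps the history and state to the action probabilities, written in binary. The $(T,\epsilon,N)$-SparseCCE problem asks for $T$ such policies that satisfy (1).

### 4.2 Main result

**Theorem 4.2.** *Let $n\ge4$ and $1<T\le\exp(\epsilon^2n/4)$. Suppose $(T,\epsilon,N)$-SparseCCE can be solved in time $U$ for three-player games with $|\mathcal G|\le n$. Then for every $\delta\in(0,1/3]$, two-player $(\lfloor n/2\rfloor,39\epsilon)$-Nash can be solved with failure probability $\delta$ in time $(nTNU\log(1/\delta))^{O(1)}$.*

This implies [FGK23, Theorem 4.3], which has accuracy $50\epsilon$ and assumes $T<\exp(\epsilon^2n/16)$.

**Corollary 4.3.** *Fix $C>2$. A polynomial-time algorithm for three-player $(|\mathcal G|^C,|\mathcal G|^{-1/C},|\mathcal G|^C)$-SparseCCE implies $\mathsf{PPAD}\subseteq\mathsf{RP}$.*

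Here $\mathsf{RP}$ consists of the total search problems with a polynomial-time randomized algorithm that finds a solution with probability at least $2/3$ and otherwise reports failure.

**Proof overview.** The original players play $G$ repeatedly and see each other's actions $\mathbf a$. In each round the kibitzer privately picks a challenge $c=(j,b)$. With probability $1/H$ the round is scored: play ends, and player $j$ pays the kibitzer an amount whose mean is proportional to $D(c,\mathbf a)$.

An original player who switches to Hedge nearly best responds, and so pays almost nothing. A kibitzer who switches to Hedge collects nearly the weighted sum of the gaps along the equilibrium path, because the others do not notice the switch. Payments sum to zero, so (1) forces these gaps to be small. See Appendix C.

## 5 Multi-player games: Statistical lower bounds

A *generative model* takes a step, state and action profile, and returns the rewards and the distribution of the next state.

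**Theorem 5.1.** *There are absolute constants $c_0,\epsilon>0$ with the following property. Let $m\ge2$ and $1<T\le\exp(c_0m^4)$, and let $N$ be arbitrary. Any algorithm that solves $(T,\epsilon/(10m),N)$-SparseCCE for $(m+1)$-player games with $|\mathcal G|\le2m^6$ makes $2^{\Omega(m)}$ generative model queries.*

This implies [FGK23, Theorem 5.2], where the exponent in the bound on $T$ is linear in $m$. It follows from the same reduction as Theorem 4.2.

## 6 Discussion and interpretation

### 6.1 Comparison to the original proof

Two parts of the argument in [FGK23] disappear.

The first is the passage from prediction to payoff. That argument bounds logarithmic loss, converts to total variation by Pinsker's and Jensen's inequalities, combines the estimates across players, and compares best responses to nearby distributions. Vovk's algorithm is itself a form of exponential weights. By applying the weights to payoffs, Lemma B.1 avoids all of these conversions.

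The second is the simulation of the kibitzer. The original reduction maintains posteriors over the $T$ components in finite precision and approximates best responses by sampling. Its analysis identifies this procedure with a legal policy and carries the sampling error through that policy's value. Our deviations occur only in the analysis. After calling the SparseCCE solver, Algorithm 1 evaluates one component and never consults $G$.

### 6.2 On the role of the hidden kibitzer

If the kibitzer is visible, the others may change their play when it deviates, so the resulting inequality describes play off the equilibrium path. Hiding the kibitzer makes the law of the others' actions the same on and off the path.

This uses the fact that, in the model of [FGK23], players see others' actions only through states and rewards. It also takes $2m+1$ states, where their construction has one. Neither point affects the statements of their theorems. We do not address their open question about two players with general policies.

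## A Additional preliminaries

We start from the same two lower bounds for Nash equilibria as [FGK23]. The reductions themselves use neither.

**Theorem A.1** ([CDT09]). *For each constant $\gamma>0$, two-player $(k,k^{-\gamma})$-Nash is PPAD-hard.*

**Theorem A.2** ([Rub16, Corollary 4.5]). *There is a constant $\epsilon_0>0$ such that finding a profile of gap at most $\epsilon_0$ in $m$-player two-action games, with probability at least $2/3$, requires $2^{\Omega(m)}$ payoff queries. A query returns all payoffs at one pure profile.*

We also use Hoeffding's lemma and inequality [CBL06, Appendix A]. If $X$ takes values in an interval of length $\ell$, then
$$\log\mathbb Ee^{\lambda X}\le\lambda\mathbb EX+\lambda^2\ell^2/8,$$
and the mean of $K$ independent copies of $X$ differs from $\mathbb EX$ by more than $\epsilon$ with probability at most $2e^{-2K\epsilon^2/\ell^2}$.

## B Proofs of lower bounds for SparseMarkovCCE

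### B.1 Preliminaries: Hedging over best responses

Throughout Appendices B and C, $H$ is the power of two in $(n/2,n]$. The hypothesis $1<T\le\exp(\epsilon^2n/4)$ gives
$$\sqrt{\frac{\log T}{2H}}\le\frac\epsilon2\qquad\text{and}\qquad\epsilon^2n\ge4\log2.\tag{2}$$

Let $\mathcal A=[k]^m$. A *rule* $y$ assigns a distribution to each sequence $\mathbf a_{<h}=(\mathbf a_1,\dots,\mathbf a_{h-1})$ in $\mathcal A$, for $h\in[H]$. We abbreviate $y(\mathbf a_{<h})$ to $y_h$.

**Lemma B.1.** *Assume $T>1$ and (2). Let $B$ be a finite set, and let $f:B\times\mathcal A\to\mathbb R$ take values in an interval of length $\rho>0$. Let $w_1,\dots,w_H\in[0,1/H]$, and let $x^1,\dots,x^T$ be rules with values in $\Delta(\mathcal A)$.*

*There is a single rule $y$, with values in $\Delta(B)$, such that the following holds for every $t$. If a random sequence $\mathbf a_1,\dots,\mathbf a_H$ satisfies*
$$\mathbb E[f(b,\mathbf a_h)\mid\mathbf a_{<h}]=f(b,x^t_h)\quad\text{for all }b,h,\tag{3}$$
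*then*
$$\mathbb E\sum_{h=1}^Hw_h\Big(\max_bf(b,x^t_h)-f(y_h,x^t_h)\Big)\le\frac{\rho\epsilon}2.$$

*Proof.* This is the standard analysis of Hedge [CBL06, Theorem 2.2]. Let $b^t_h$ be the first maximizer of $f(\cdot,x^t_h)$. Put $\lambda=\sqrt{8H\log T}/\rho$ and
$$u_h(t)=\exp\Big(\lambda\sum_{g\le h}w_gf(b^t_g,\mathbf a_g)\Big),\qquad Z_h=\sum_tu_h(t).$$
Let $y_h$ draw $t$ with probability $u_{h-1}(t)/Z_{h-1}$ and play $b^t_h$. This depends only on $\mathbf a_{<h}$. For any fixed sequence, Hoeffding's lemma applied to this draw gives
$$\log\frac{Z_h}{Z_{h-1}}\le\lambda w_hf(y_h,\mathbf a_h)+\frac{\lambda^2\rho^2}{8H^2}.$$
Sum over $h$, and use $Z_0=T$ and $Z_H\ge u_H(t)$:
$$\sum_hw_h\big(f(b^t_h,\mathbf a_h)-f(y_h,\mathbf a_h)\big)\le\frac{\log T}\lambda+\frac{\lambda\rho^2}{8H}=\rho\sqrt{\frac{\log T}{2H}}\le\frac{\rho\epsilon}2.$$
Now take expectations. Since $b^t_h$ and $y_h$ are functions of $\mathbf a_{<h}$, condition (3) lets us replace $\mathbf a_h$ by $x^t_h$. ∎

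### B.2 Proof of Theorem 3.2

Let $G$ have $k=\lfloor n/2\rfloor$ actions. If $T=1$, run the solver on $G$ viewed as a one-step Markov game. If $\epsilon\ge1/4$, any profile is a solution. Otherwise (2) gives $n\ge45$ and $\epsilon\ge n^{-1/2}$, so $2^{-k}\le\epsilon/2$.

Take the game with one state, horizon $H$, action sets $[k]$, and rewards
$$R_i(a_1,a_2)=\frac1H\Big(M_i(a_1,a_2)-2^{-k}\,\frac{a_{3-i}}H\Big).$$
Each reward has at most $k+2\log_2H+2\le n$ bits, so $|\mathcal G|\le n$. Since $M_i$ is a multiple of $2^{-k}$ and $0<a_{3-i}/H<1$, the reward reveals the opponent's action. Hence either player can follow any rule. Over an episode, the second term costs between $0$ and $\epsilon/2$.

Each Markov policy $\sigma^t$ returned by the solver is a fixed sequence of product distributions $x^t_1,\dots,x^t_H$. Apply Lemma B.1 with $f(b,\mathbf a)=M_i(b,\mathbf a_{-i})$, $\rho=1$ and $w_h=1/H$. Because $f$ ignores player $i$'s coordinate of $\mathbf a$, condition (3) holds under $(y,\sigma^t_{-i})$. Therefore
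$$V_i(y,\sigma^t_{-i})-V_i(\sigma^t)\ge\frac1H\sum_h\operatorname{gap}_i(x^t_h)-\frac\epsilon2-\frac\epsilon2.$$
By (1), the average of $\operatorname{gap}_i(x^t_h)$ over $(t,h)$ is at most $2\epsilon$ for each $i\in\{1,2\}$. So some $x^t_h$ has gap at most $4\epsilon$. Compute all $TH$ gaps and return the best profile. ∎

*Proof of Corollary 3.3.* Pad $G$ so that $k$ is a sufficiently large power of two, and take $n=2k$. The constructed game has $|\mathcal G|=H=n$. With $\epsilon=n^{-1/C}$ and $C>2$, we have $n^C\le\exp(\epsilon^2n/4)$ and $39\epsilon\le k^{-1/(2C)}$. The reduction thus solves a problem that is PPAD-hard by Theorem A.1. ∎

## C Proofs of lower bounds for SparseCCE

Theorems 4.2 and 5.1 follow from one reduction.

**Theorem C.1.** *Let $m\ge2$, $n\ge m^2$ and $1<T\le\exp(\epsilon^2n/4)$. Suppose an algorithm $\mathscr B$ solves $(T,\epsilon,N)$-SparseCCE with probability at least $2/3$, using $Q$ generative model queries, for $(m+1)$-player games with $|\mathcal G|\le n$. Then for every $\delta\in(0,1/3]$:*

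- *The $m$-player $(\lfloor n/m\rfloor,13(m+1)\epsilon)$-Nash problem can be solved with failure probability $\delta$ using $O(Q\log(1/\delta))+(n\log(1/\delta))^{O(1)}$ payoff queries.*
- *If $\mathscr B$ runs in time $U$, this takes time $(nTNU\log(1/\delta))^{O(1)}$.*

This implies the general reduction [FGK23, Theorem C.1]. That result has accuracy $16(m+1)\epsilon$ and assumes $1<T<\exp(\epsilon^2\lfloor n/m\rfloor/m^2)$, which forces $n\ge m^2$ in the nontrivial case $\epsilon<1$.

*Proof of Theorem 4.2.* Take $m=2$. The full description of a three-player game of size at most $n$ can be written down after $n^{O(1)}$ queries. ∎

*Proof of Corollary 4.3.* Choose $n$ and $\epsilon$ as for Corollary 3.3. The game constructed below again has size exactly $n$. Run the reduction with $\delta=1/3$, compute the gap of its output exactly, and report failure if that gap is too large. ∎

*Proof of Theorem 5.1.* Set $\epsilon=\epsilon_0/2$ and $c_0=\epsilon^2/200$. Apply Theorem C.1 with $n=2m^6$, accuracy $\epsilon/(10m)$ and $\delta=1/3$. Its bound on $T$ is then $\exp(c_0m^4)$.

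Given a two-action game, pad it to $k=2m^5$ actions and round its payoffs down to multiples of $2^{-k}$. With $O(Q)+m^{O(1)}$ queries we find a profile whose gap in the original game is at most $1.95\epsilon+2^{-k}$. For large $m$ this is at most $\epsilon_0$, so Theorem A.2 gives $Q\ge2^{\Omega(m)}$. ∎

### C.1 Proof of Theorem C.1

Let $G$ have $k=\lfloor n/m\rfloor\ge m$ actions. If $\epsilon\ge1/39$, any profile is a solution. Otherwise (2) gives $n>4000$ and $\epsilon\ge n^{-1/2}$. Let $\operatorname{enc}:\mathcal A\to\{0,\dots,k^m-1\}$ number the profiles in base $k$.

**Definition C.2** (The hidden-kibitzer game). The game $\mathcal G(G)$ has horizon $H$. At each step, players $1,\dots,m$ choose a profile $\mathbf a\in[k]^m$. Player $m+1$, the kibitzer, chooses a challenge $c=(j,b)$. The initial state is called *live*, and there are $2m$ absorbing states $(j,z)\in[m]\times\{-1,1\}$.

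- In the live state, every player receives the *signal* reward $2^{2-n}\operatorname{enc}(\mathbf a)$. The state stays live with probability $1-1/H$. For each $z=\pm1$, it moves to $(j,z)$ with probability $(1+zD(c,\mathbf a))/(2H)$, where $j$ is the challenged player.
- In state $(j,z)$, the rewards are a *transfer*: the kibitzer receives $z/H$, player $j$ receives $-z/H$, and the others receive $0$.

Since $k\le2^{2k/3}$, we have $k^m\le2^{2n/3}$. A player's signals over an episode therefore total between $0$ and $4n2^{-n/3}\le\epsilon/3$, and each signal is at most $1/H$. Signals take at most $n$ bits, and all other numbers take at most $k+\log_2H+3\le n$ bits. Also $mk\le n$ and $2m+1\le n$. Hence $|\mathcal G(G)|\le n$. A generative model query costs at most two payoff queries.

While the state is live, the history of each player $i\le m$ determines $\mathbf a_{<h}$ and is determined by it. The kibitzer knows $\mathbf a_{<h}$ and its own past challenges. This has two consequences.

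- Every player can follow any rule while the state is live. Actions after absorption are irrelevant.
- A product policy $\sigma^t$ defines a rule $x^t$, where $x^t(\mathbf a_{<h})$ is the product distribution that players $1,\dots,m$ use in the live state. This rule does not involve the kibitzer's actions.

> **Algorithm 1.**
> 1. Run $\mathscr B$ on $\mathcal G(G)$ to obtain $\sigma^1,\dots,\sigma^T$, and draw $t\in[T]$ uniformly.
> 2. For $h=1,\dots,H$, evaluate $x^t_h=x^t(\mathbf a_{<h})$ and draw $\mathbf a_h\sim x^t_h$.
> 3. Output the candidates $x^t_1,\dots,x^t_H$.

**Lemma C.3** (Correctness of Algorithm 1). *If $\sigma^1,\dots,\sigma^T$ satisfy (1), then $\mathbb E\big[\min_h\operatorname{gap}(x^t_h)\big]\le6(m+1)\epsilon$.*

We first finish the proof of the theorem. By the lemma and Markov's inequality, one execution yields a candidate of gap at most $12(m+1)\epsilon$ with probability at least $\frac23\cdot\frac12$. Among $L=\lceil3\log(2/\delta)\rceil$ independent executions, such a candidate appears except with probability $\delta/2$.

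For each of the at most $Ln$ candidates $x$ and each of the at most $n$ challenges $c$, estimate $D(c,x)$ from $K=\lceil2n\log(4Ln^2/\delta)\rceil$ samples. By Hoeffding's inequality and $\epsilon^2n\ge1$, all estimates are within $\epsilon$ except with probability $\delta/2$. Return the candidate with the least estimated gap. Its true gap is at most $12(m+1)\epsilon+2\epsilon\le13(m+1)\epsilon$.

The procedure uses at most $2QL+2Ln^2K$ payoff queries. Apart from running $\mathscr B$, it only evaluates the policy circuits, samples from their outputs, and averages payoffs. This gives the time bound. ∎

*Proof of Lemma C.3.* The *uninterrupted run* of a product policy $\sigma$ is the sequence $(\mathbf a_h,c_h)_{h\le H}$ that it generates when the state is held live for all $H$ steps. Write $c_h=(j_h,b_h)$.

The chance of leaving the live state does not depend on the actions. So we can generate an episode by drawing the uninterrupted run and cutting it at an independent time, which equals $h$ with probability $\frac1H(1-\frac1H)^{h-1}$. After a cut at step $h$, the sign $z$ has mean $D(c_h,\mathbf a_h)$, and the transfer is paid $H-h$ times. The expected total transfers are therefore
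$$W_{m+1}(\sigma)=\mathbb E\sum_hw_hD(c_h,\mathbf a_h),\qquad W_i(\sigma)=-\mathbb E\sum_hw_h\mathbf 1\{j_h=i\}D(c_h,\mathbf a_h)\quad(i\le m),$$
where expectations are over the uninterrupted run and
$$w_h=\frac1H\Big(1-\frac1H\Big)^{h-1}\frac{H-h}H\in[0,1/H].$$
Here $w_h=F(h)-F(h-1)$ for $F(h)=\frac hH(1-\frac1H)^h$. Hence $\sum_hw_h=(1-1/H)^H\ge1/3$, as $H\ge6$.

We have $\sum_iW_i=0$ and $W_i\le V_i\le W_i+\epsilon/3$. Summing (1) over the players shows that any deviations $y^1,\dots,y^{m+1}$ satisfy
$$\sum_{i=1}^{m+1}\mathbb E_t\,W_i(y^i,\sigma^t_{-i})\le\tfrac43(m+1)\epsilon.\tag{4}$$
We take each $y^i$ from Lemma B.1, with the weights $w_h$ and the rules $x^1,\dots,x^T$.

**The kibitzer.** Let $\Gamma_t=\mathbb E\sum_hw_h\operatorname{gap}(x^t_h)$, where the profiles are drawn as in Algorithm 1 with index $t$. Apply Lemma B.1 with $f=D$ and $\rho=2$.

Under $(y^{m+1},\sigma^t_{-(m+1)})$, given the past, $\mathbf a_h$ has law $x^t_h$ and is independent of $c_h$. So (3) holds, and the sequence $(\mathbf a_h)$ has exactly the law it has in Algorithm 1. Since $\max_cD(c,x)=\operatorname{gap}(x)$,
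$$W_{m+1}(y^{m+1},\sigma^t_{-(m+1)})=\mathbb E\sum_hw_hD(y^{m+1}_h,x^t_h)\ge\Gamma_t-\epsilon.\tag{5}$$

**The other players.** For $i\le m$, apply Lemma B.1 with $f(b,\mathbf a)=M_i(b,\mathbf a_{-i})$ and $\rho=1$.

Under $(y^i,\sigma^t_{-i})$, given the past and $c_h$, the profile $\mathbf a_h$ has the product law $\tilde x_h$ obtained from $x^t_h$ by replacing its $i$th factor with $y^i_h$. As $f$ ignores that factor, (3) holds, and the conclusion of the lemma reads $\mathbb E\sum_hw_h\operatorname{gap}_i(\tilde x_h)\le\epsilon/2$. Since gaps are nonnegative, every challenge satisfies $\mathbf 1\{j_h=i\}D(c_h,\tilde x_h)\le\operatorname{gap}_i(\tilde x_h)$. Thus
$$W_i(y^i,\sigma^t_{-i})\ge-\epsilon/2.\tag{6}$$

Substituting (5) and (6) into (4), and using $m\ge2$, we obtain
$$\tfrac13\,\mathbb E\big[\min_h\operatorname{gap}(x^t_h)\big]\le\mathbb E_t\,\Gamma_t\le\tfrac43(m+1)\epsilon+\epsilon+\tfrac m2\epsilon\le2(m+1)\epsilon.\qquad∎$$
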